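# Identifying the Distribution That an Optimal VAE Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational autoencoder (VAE) can find an $r$-dimensional data manifold in $\mathbb R^d$ and still miss the distribution on it. We ask which distribution it finds instead, given infinite data, global optimization, a learned decoder variance, and decoders of growing size. For decoders that are piecewise affine on a latent grid, every limit is a mixture. The ground truth has weight exactly $r/(2d-r)$, and the remainder is distributed like the model's own off-manifold error. For curves we determine the limit from the data density and the curvature. For polynomial decoders on manifolds such as the translates of an image, the limit is a Gaussian in the translation parameters, so only the mean and covariance of the data survive. Both families can represent the ground truth arbitrarily well, and both recover it to any desired accuracy when the decoder variance is held above its optimal value.

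**Keywords:** Variational Autoencoder, Manifold Overfitting, Approximation Theory

## 1. Introduction

Consider data on a manifold $\chi=\Gamma(\Omega)\subset\mathbb R^d$. Here $\Omega\subset\mathbb R^r$ is a compact box with nonempty interior, $r<d$, and $\Gamma$ smoothly embeds a neighborhood of $\Omega$. The ground truth $\mu$ has a continuous positive density $p$ with respect to volume on $\chi$.

We model $\mu$ by a Gaussian VAE (Kingma and Welling, 2014; Rezende et al., 2014) with $r$ latent dimensions. The prior is $\mathcal N(0,I)$, the encoder is $q_x=\mathcal N(g(x),S(x)S(x)^\top)$, and the decoder is $\mathcal N(f(z),\gamma I)$. The cost is
$$
\mathcal L=\int\Big\{\mathbb{KL}[q_x\|\mathcal N(0,I)]+\frac{D(x)}{2\gamma}\Big\}\mu(dx)+\frac d2\log2\pi\gamma,\qquad D(x)=\mathbb E_{q_x}|x-f(z)|^2 .
$$
The *generated distribution* $\nu$ is the law of $f(z)$ under the prior. We will always have $\gamma\to0$, so adding the decoder noise would not change any limit.

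Dai and Wipf (2019) observed that $\mathcal L$ behaves like $\frac{d-r}2\log\gamma$ for small $\gamma$. They argued that a VAE will therefore sacrifice the density within $\chi$ for a better fit of $\chi$, and they proposed a second VAE to repair the damage. This argument, like its later formalizations, leaves open what the damaged distribution is. One might also expect the damage to disappear once the decoder is large enough for both tasks.

To address these points, fix a family of models indexed by a size $N$. Call a sequence of models *asymptotically optimal* if its cost is within $o(1)$ of the infimum over all models of size $N$, with $\gamma$ free. We study the limit of $\nu_N$ along such sequences.

Section 2 treats piecewise-affine decoders, where manifold fit and density fit trade off at a fixed rate that we compute. Section 3 treats polynomial decoders, where the manifold fit leaves only an affine map free to model the density. Section 4 shows that in both cases the bias comes from optimizing $\gamma$. Section 5 discusses earlier work and the scope of the results. Proofs are deferred to the appendices.

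## 2. Piecewise-Affine Decoders and a Mixture Law

Let $\Phi$ be the standard normal distribution function, applied coordinatewise, so that $u=\Phi(z)$ is uniform on $(0,1)^r$. Fix $\Lambda\ge1$ and a closed ball containing $\chi$ in its interior.

**Definition 1.** Divide $(0,1)^r$ into $N=n^r$ equal cubic cells. A *grid VAE* of size $N$ has an arbitrary Gaussian encoder, and a decoder mean that takes values in the fixed ball and is affine in $u$ on each cell. Each affine piece has rank $r$, condition number at most $\Lambda$, and Lipschitz constant at most $\log N$. The pieces need not join continuously.

### 2.1 Arbitrary Manifold Dimension

A flat manifold could be fit exactly, so some curvature is needed. Call $\Gamma$ *free* if the vectors $\partial_i\Gamma$ and $\partial_i\partial_j\Gamma$, $i\le j$, are linearly independent at every point. This condition goes back to Nash (1956) and is generic when $d\ge r(r+5)/2$. For a curve it means nonvanishing curvature.

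Write $\bar D=\int D\,d\mu$, and let $R(dx)=D(x)\mu(dx)/\bar D$ record where the reconstruction error occurs.

**Theorem 1.** *Let $\Gamma$ be free. Asymptotically optimal grid VAEs have $\gamma_N\asymp N^{-4/r}$. For every weak limit point $(\nu,R)$ of $(\nu_N,R_N)$, the measure $e=(d\cdot R-r\mu)/(d-r)$ is a probability measure on $\chi$, and*
$$
\nu=\frac{r}{2d-r}\,\mu+\frac{2(d-r)}{2d-r}\,e. \tag{1}
$$
*Moreover, $\nu\ge c\,p^{r/(r+4)}\,\mathrm{vol}$, where $c>0$ depends only on $\chi$, $d$ and $\max p$. In particular $\nu\ne\mu$ whenever $\min p<c^{(r+4)/4}$.*

The measure $e$ is the part of the error normal to the decoder surface. The weights in (1) come from a scaling argument. Suppose the affine pieces in some region are enlarged by a factor $1+\tau$. The log-density there drops by $r\tau$ per unit of data mass. The squared normal error grows by a fraction $4\tau$, and a learned $\gamma$ always values the total normal error at $(d-r)/2$ nats. In return, cells are freed in proportion to $\nu$. Balancing these effects gives $\nu\propto r\mu+2(d-r)e$.

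The size $N$ does not enter this balance. A larger decoder has a smaller error, but $\gamma$ shrinks with it, so the same *relative* improvement is worth the same number of nats. By the last assertion of the theorem, rare data are generated too often by a factor of order at least $p^{-4/(r+4)}$.

### 2.2 Curves ($r=1$)

For curves the limit is unique and can be computed.

**Theorem 2.** *Let $r=1$, and let $\chi$ have curvature $k>0$. For asymptotically optimal grid VAEs, $\nu_N$ converges weakly to the unique continuous positive probability density $m$ on $\chi$ that minimizes*
$$
J(m)=-\int p\log m+\frac{d-1}2\log\int pk^2m^{-4}.
$$
*It satisfies*
$$
(2d-1)\,m=p+2(d-1)\frac{pk^2m^{-4}}{\int pk^2m^{-4}}. \tag{2}
$$
*Thus $m=p$ if and only if $p\propto\sqrt k$. The same conclusions hold if the decoders are required to be continuous.*

Continuous decoders here are one-hidden-layer ReLU networks in $u$ with fixed, equally spaced biases. On a given curve they learn exactly one density correctly.

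The answer also changes when we append coordinates that are identically zero. As $d\to\infty$ in this way, (2) gives $m\propto(pk^2)^{1/5}$. If the two halves of a circular arc have nearly constant densities and carry 90% and 10% of the data, they then receive about 61% and 39% of the samples.

## 3. Polynomial Decoders and a Gaussian Law

The cells of a grid VAE cannot move, which might appear to be the source of the problem. We therefore turn to polynomials. The polynomials of degree at most $2^j$ are the functions computed by fully trainable networks with square activations, $j$ hidden layers and unrestricted width. Like Zheng et al. (2022), we impose Lipschitz bounds, with a constant $L$ that may be as large as desired.

**Definition 2.** A *polynomial VAE* of size $N$ has a decoder mean of total degree at most $N$. After some invertible affine change of the latent variable, $g\circ\Gamma$ is $L$-Lipschitz, $|g|\le L$, and $f$ is $L$-Lipschitz on the ball $|z|\le2L$. The encoder covariance is unrestricted.

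Let $\Gamma$ now be a trigonometric polynomial, $2\pi$-periodic in each variable, and let $\Omega$ have sides shorter than $2\pi$. We assume one of the following.

- **(a)** $\Gamma$ is an injective affine image of $(\cos s_j,\sin s_j)_{j\le r}$.
- **(b)** For each $j$, both $e^{is_j}$ and $e^{2is_j}$ are complex-valued affine functions of $\Gamma(s)$.

Case (a) covers circles and the usual encoding of $r$ angles. Case (b) covers the translates by $s$ of a periodic band-limited image, sampled finely enough to determine its Fourier coefficients. It requires only that the first two harmonics along each axis be nonzero.

**Theorem 3.** *Assume (a) or (b), and fix any $L\ge L_0(\Gamma,\Omega)$. Let $\bar s$ and $\Sigma$ be the mean and covariance of the parameter $s\in\Omega$ under $\mu$. Asymptotically optimal polynomial VAEs have $\gamma_N\le(C/N)^{2N}$, and*
$$
\nu_N\longrightarrow\text{the law of }\Gamma(s'),\qquad s'\sim\mathcal N(\bar s,\Sigma).
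$$

Suppose an object almost always appears near the left or right end of its range of positions. The limiting VAE reconstructs every such image perfectly, yet its samples place the object most often in between. As a model of position it does no better than a linear VAE.

The reason is that polynomials can follow these manifolds to superexponential accuracy, but the best accuracy requires an almost constant velocity in the angles. Any fixed nonlinear reparameterization costs an unbounded number of nats, whereas matching the density gains only a bounded number.

## 4. Consequences for Training

Neither bias reflects a lack of expressive power. The same families approximate $\mu$ arbitrarily well if $\gamma$ is prescribed.

**Theorem 4.** *Fix $\eta>0$. For grid VAEs, freeze $\gamma=tN^{-4/r}$ with $t$ sufficiently large. For polynomial VAEs, freeze $\gamma=N^{-2}$ and take $L$ sufficiently large. If the other parameters are optimized to within $o(1)$, then every vague limit point $\nu$ satisfies $\mathbb{KL}[\mu\|\nu]\le\eta$.*

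For grid VAEs it is thus enough to hold $\gamma$ a large constant factor above its learned value.

The alternative is to learn $\gamma$ and add a second stage. If $z$ follows the aggregated posterior $\int q_x\,\mu(dx)$, the law of $f(z)$ is within $\bar D^{1/2}\to0$ of $\mu$ in Wasserstein distance. A second stage that reproduces this latent distribution with vanishing total variation error therefore recovers $\mu$. Spending the additional parameters on a larger $N$ leaves the bias in place.

For these families, the two recommendations of Dai and Wipf (2019) are therefore linked. Learning $\gamma$ creates a bias that survives unlimited size and perfect optimization, and the second stage removes it.

## 5. Discussion

### 5.1 Connections with Existing Analyses

The closest result is the manifold overfitting theorem of Loaiza-Ganem et al. (2022). It shows that densities can diverge on the manifold while converging to any prescribed smooth distribution. The same paper proves that two-step procedures are correct. Koehler et al. (2022) construct VAEs whose cost tends to $-\infty$ with the wrong support, and they analyze gradient flow in the linear case. These constructions show that a diverging objective certifies little. They do not determine which distribution the minimizers select.

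Zheng et al. (2022) study global minimizers, and identify the coefficient of $\log\gamma$ and the number of active dimensions. The density contributes only at constant order, below the resolution of that analysis. Chae et al. (2023) prove consistency of sieve maximum likelihood after adding noise to the data, a remedy in the same spirit as Theorem 4. To our knowledge, the limit laws in Theorems 1–3 are new.

Two classical ideas enter the proofs. Local rescaling and power-law cell densities come from quantization theory (Zador, 1982) and optimal knot placement (de Boor, 1973). In particular, the exponent $1/5$ is the familiar one for piecewise-linear least squares. High-order polynomial approximation of circles is known in geometric design (Lyche and Mørken, 1994), and the polynomial we use is that of Butterworth (1930).

### 5.2 Scope

The results concern population optima with latent dimension $r$, and say nothing about training dynamics. For $r\ge2$, Theorem 1 constrains every limit point but does not assert uniqueness. We do not cover ReLU networks with trainable first layers. An architecture that can reparameterize its latent space at negligible relative cost in reconstruction error may escape the bias.

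## Appendix A. A General Lower Bound

Constants $c,C$ may change from line to line and do not depend on $N$. Define
$$
\ell(x)=\mathbb{KL}[q_x\|\mathcal N(0,I)]+\frac{D(x)}{2\gamma}+\frac r2\log2\pi\gamma,\qquad
\rho(x)=\int(2\pi\gamma)^{-r/2}e^{-|x-y|^2/2\gamma}\nu(dy).
$$
Then $\mathcal L=\int\ell\,d\mu+\frac{d-r}2\log2\pi\gamma$, and the variational bound reads $\ell\ge-\log\rho$.

A ball of radius $t$ has $\mu$-mass at most $C(\chi)(\max p)\,t^r$. Hence $\int\rho\,d\mu\le C_0$, with $C_0$ depending only on $\chi$ and $\max p$. Jensen's inequality gives
$$
\int_B\ell\,d\mu\ge\mu(B)\log\frac{\mu(B)}{C_0}\qquad\text{for every measurable }B. \tag{3}
$$
The best variance for a given encoder and $f$ is $\bar D/d$. Applying (3) with this variance and $B=\chi$ gives
$$
\mathcal L\ge\frac{d-r}2\log\frac{2\pi\bar D}d-\log C_0. \tag{4}
$$
Any other variance adds $\frac d2(y-1-\log y)$ to the cost, where $y=\bar D/(d\gamma)$. So asymptotically optimal sequences satisfy $\bar D/(d\gamma)\to1$.

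## Appendix B. Proof of Theorem 1

We reduce the cost to a geometric assignment problem, and then perturb an optimal assignment by local rescaling. Put $h=N^{-1/r}$. Pointwise $o(1)$ terms are uniform.

### B.1 Constructing Encoders from Patches

A *patch* is the image $P=y_0+M[0,1]^r$ of a cell. Definition 1 requires $\sigma_{\max}(M)\le\Lambda\sigma_{\min}(M)$ and $\sigma_{\max}(M)\le h\log N$. Any $N$ such patches in the fixed ball define a decoder, and $\nu$ puts mass $1/N$ uniformly on each.

Write $|P|$ for the volume of $P$ and $\partial P$ for its relative boundary. Say that $P$ *serves* $x$ if
$$
\delta(x,P):=\operatorname{dist}(x,P)\le h^{1.9},\qquad \operatorname{dist}(x,\partial P)\ge h^{1.6}.
$$
The nearest point of $P$ is then the orthogonal projection of $x$ onto its plane. Define the *price*
$$
a(x,P)=\log(N|P|)+\frac{\delta(x,P)^2}{2\gamma}.
$$

We need one property of $\Phi$. Let $\Phi(z)$ lie at distance $b$ from the boundary of its cell, and set
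$$
B(z,\epsilon)=\{z':|z_i'-z_i|\le\epsilon b/\Phi'(z_i)\text{ for all }i\}.
$$
Mills' inequality gives $b\le C\Phi'(z_i)/(1+|z_i|)$. So for small $\epsilon$, each $\Phi'(z'_i)$ equals $(1+O(\epsilon))\Phi'(z_i)$ on this box, and the box maps into the cell.

**Lemma 1.** *If $\gamma\asymp h^4$ and $P$ serves $x$, some Gaussian encoder has $\ell(x)\le a(x,P)+o(1)$.*

*Proof.* Let $z_0$ be the point of the cell that decodes to the projection of $x$. Put $F=f'(z_0)$ and $q_x=\mathcal N(z_0,\gamma(F^\top F)^{-1})$.

Here $b\ge h^{2.6}/(2\sigma_{\max})$, and the linearized standard deviations in $u$ are at most $h\sqrt\gamma/\sigma_{\min}\le Ch^{0.4}b$. Thus $z\in B(z_0,h^{0.3})$ except with probability $O(e^{-ch^{-0.2}})$. On that box, $f(z)-f(z_0)$ is parallel to $P$ and has length $(1+o(1))|F(z-z_0)|$. Since $f$ is bounded, $D(x)\le\delta^2+(r+o(1))\gamma$.

The quantity $\det(F^\top F)^{1/2}$ equals $N|P|$ times the prior density at $z_0$, and the encoder covariance tends to zero. The KL term is therefore $\log(N|P|)-\frac r2\log(2\pi e\gamma)+o(1)$. ∎

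For each $\eta>0$ there is a *reserve* of at most $\eta N$ patches that serves every $x$ with $|P|\le C_\eta h^r$ and $\delta\le C_\eta h^2$. To build it, take a net of $\chi$ with spacing a large multiple of $h$, and center a somewhat larger tangent cube at each net point. When $\gamma\asymp h^4$, a reserve encodes any set of mass $o(1)$ at total cost at most $o(1)$.

Using a reserve alone with $\gamma=h^4$, and applying (4), shows that asymptotically optimal models satisfy
$$
\bar D\le C(\chi,d,\max p)\,h^4. \tag{5}
$$

### B.2 How Much Data a Patch Can Fit

For a patch within $h^{1.9}$ of $\chi$, let $x_P=\Gamma(s_P)$ be a nearest point of $\chi$. Call $P$ *steep* if the largest angle between its plane and the tangent space at $x_P$ exceeds $h^{1/2}$. Let $X^0$ consist of the points of $\chi$ within $h^{1.5}$ of some $\partial P$, or within $h^{1.9}$ of a steep patch.

**Lemma 2.** *We have $\mu(X^0)=o(1)$. For fixed $\tau>0$ and large $N$, every patch that is not steep satisfies*
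$$
\mathrm{vol}\{x\in\chi:\delta(x,P)\le\tau h^2\}\le C(\chi)\,\tau^{r/2}h^r.
$$

*Proof.* The points near one $\partial P$ have volume $O(h^{1.5}(h\log N)^{r-1})$.

A point within $h^{1.9}$ of $P$ has the form $\Gamma(s_P+\xi)$ with $|\xi|\le Ch\log N$. If $P$ is steep, some unit normal to $P$ has tangential component at least $ch^{1/2}$. Taylor expansion then confines $\xi$ to a slab of width $O(h^{1.4})$. Summing both bounds over $h^{-r}$ patches proves the first claim.

By freeness, there are uniformly bounded linear maps sending $\Gamma(s_P+\xi)-x_P$ to $\xi+O(|\xi|^3)$ and to $\xi\xi^\top+O(|\xi|^3)$. On a plane that is not steep, the second map is an affine function $A$ of the first, with bounded linear part. The points in question therefore satisfy
$$
\|\xi\xi^\top-A(\xi)\|\le\epsilon:=C\tau h^2.
$$
We show by induction on $r$ that any such set has volume at most $(4\sqrt\epsilon)^r$.

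For a unit vector $n$, let $V(n)$ be the gradient of $\xi\mapsto n^\top A(\xi)n$. Some $V(n)$ is a multiple of $n$. This is trivial if $r=1$. If it failed for $r\ge2$, then $V/|V|$ would be an even self-map of the sphere homotopic to the identity, whereas even maps have even degree.

For this $n$, the coordinate $t=n\cdot\xi$ satisfies $|t^2-\alpha t-\alpha'|\le\epsilon$ for some constants $\alpha,\alpha'$. This restricts $t$ to a set of length at most $4\sqrt\epsilon$. For fixed $t$, compressing the matrix inequality to $n^\perp$ gives the same problem in dimension $r-1$. ∎

With $\tau$ small, Lemma 2 gives $\bar D\ge ch^4$ for every grid VAE. Together with (5), this proves $\gamma\asymp h^4$ along asymptotically optimal sequences. Fix such a sequence.

### B.3 A Gaussian Encoder Selects One Patch

We now have $\int\ell\,d\mu=O(1)$, and (3) bounds the integral of the negative part of $\ell$. Hence
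$$
X_N=\{x\notin X^0:\ell(x)\le\tfrac14\log\log N\}
$$
has mass tending to one.

**Lemma 3.** *Each $x\in X_N$ is served by a patch $P(x)$ with $\delta\le Ch^2\sqrt{\log N}$ and the following property. Put $v=\log(N|P(x)|)$ and $w=\delta(x,P(x))^2/(2\gamma)$. Then for all $\beta\in[\frac12,2]$,*
$$
\ell+(\beta-1)\frac{D}{2\gamma}-\frac r2\log\beta\ \ge\ v+\beta w-o(1). \tag{6}
$$

*Proof.* The KL term is nonnegative, so $D(x)\le Ch^4\log N$. Thus $|f(z)-x|>h^{1.9}$ has $q_x$-probability at most $\epsilon=Ch^{0.2}\log N$.

Consider a patch $P_j$ within $h^{1.9}$ of $x$. Since $x\notin X^0$, the part of its cell where $|f-x|\le h^{1.9}$ lies in a box $B_j=B(z_j,Ch^{0.4})$. The concentric triple $3B_j$ still maps into the cell.

For a log-concave probability $q$ and a centrally symmetric convex body $B$, one has $1-q(tB)\le(1-q(B))^{(t+1)/2}$ for $t\ge1$ (Guédon, 1999). With $q_j=q_x(B_j)$, this gives $q_x(3B_j\setminus B_j)\ge q_j(1-q_j)$. These shells are disjoint, and $|f-x|>h^{1.9}$ on them. Hence
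$$
\sum_j q_j(1-q_j)\le\epsilon,\qquad\sum_j q_j\ge1-\epsilon.
$$
It follows that some cell has probability $\bar q\ge1-2\epsilon$. Let $P(x)$ be its patch. The bound on $\delta$ follows from $D\ge\bar q\delta^2$.

The left side of (6) is the relative entropy of $q_x$ with respect to the prior weighted by $(2\pi\gamma/\beta)^{-r/2}e^{-\beta|x-f|^2/2\gamma}$. This weighted measure gives the chosen cell mass at most $e^{-v-\beta w}$, and it has total mass at most $N^C$. The log-sum inequality for the cell and its complement bounds the left side below by $\bar q(v+\beta w)-o(1)$. Since that side is at most $C\log N$ and $\epsilon\log N\to0$, we obtain (6). ∎

By (3), and (6) with $\beta=1$,
$$
\int\ell\,d\mu\ge\int_{X_N}\ell\,d\mu-o(1)\ge\int_{X_N}(v+w)\,d\mu-o(1). \tag{7}
$$
The bound on condition numbers implies that a patch serves volume at most $C|P|$. Hence $\mu(X_N\cap\{v\le-t\})\le Ce^{-t}$. The negative part of $v$ is therefore uniformly integrable, and $\int_{X_N}(|v|+w)\,d\mu=O(1)$.

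Also, every patch $P(x)$ has $\sigma_{\max}\le Ch(\log N)^{1/4}$. It can therefore be enlarged by any fixed factor without violating Definition 1.

Pass to a subsequence along which $\nu_N\to\nu$, $R_N\to R$ and $w1_{X_N}\mu\to E$ weakly.

### B.4 Rescaling the Patches

**Lemma 4.** *Let $\beta>0$, and let $\omega$ be continuous on $\chi$ with $\int_\chi e^{-r\omega}d\nu<1$. There are grid VAEs of size $N$ and variance $\gamma/\beta$ whose pointwise costs $\ell'$ satisfy*
$$
\int\ell'\,d\mu\le\int_{X_N}v\,d\mu+r\int\omega\,d\mu+\beta\int e^{4\omega}dE+o(1). \tag{8}
$$

*Proof.* Put $H=h^{3/4}$, so that $h\log N=o(H)$ and $H^3=o(h^2)$. Tile $\Omega$ by cubes $Q$ of side $H$, omitting a boundary strip of width $CH$. Let $s_Q$ be the center of $Q$, and put $\lambda=e^{\omega(\Gamma(s_Q))}$. Independently for each $Q$, choose $s'$ uniformly in $Q$, and let $Q'$ be the cube of side $H/\lambda$ centered at $s'$. We will fill $Q$ with a rescaled copy of the patches used on $Q'$.

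*Copying.* By freeness there is an affine map $T$ with $T\Gamma(s')=\Gamma(s_Q)$ whose linear part acts by
$$
\partial_i\Gamma(s')\mapsto\lambda\,\partial_i\Gamma(s_Q),\qquad
\partial_i\partial_j\Gamma(s')\mapsto\lambda^2\partial_i\partial_j\Gamma(s_Q),
$$
and by multiplication by $\lambda^2$ on the orthogonal complement of these vectors. For $x=\Gamma(s'+\xi)\in\Gamma(Q')$, put $x'=\Gamma(s_Q+\lambda\xi)$. Then $|x'-Tx|=O(H^3)$, and $x\mapsto x'$ multiplies $\mu$-mass by $\lambda^r(1+o(1))$.

For $x\in X_N\cap\Gamma(Q')$, the patch $P=P(x)$ makes an angle $o(1)$ with the tangent space at $\Gamma(s')$. So $T$ multiplies lengths in its plane by $\lambda(1+o(1))$, and distances to its plane by $\lambda^2(1+o(1))$. Enlarge $TP$ within its plane to an exactly similar copy of $P$, of ratio $\lambda(1+o(1))$. This copy is admissible and serves $x'$. At variance $\gamma/\beta$ its price is at most
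$$
v(x)+r\omega(x)+\beta e^{4\omega(x)}w(x)+o(1)\,(1+w(x)). \tag{9}
$$

*Averaging.* Let $Nn_Q$ be the number of patches copied into $Q$, and let $b_Q$ be the integral of (9) over the points $x'$ so served. The expected number of cubes $Q'$ meeting a set of diameter $o(H)$ located at $x$ is at most $e^{-r\omega(x)}(1+o(1))$. Equality holds outside a boundary strip of width $O(H)$.

Each old patch has $\nu_N$-mass $1/N$, and the copied patches lie within $o(1)$ of $\chi$. Therefore
$$
\mathbb E\sum_Qn_Q\le\int_\chi e^{-r\omega}d\nu+o(1).
$$
In $\mathbb E\sum_Qb_Q$, the factors $\lambda^r$ and $e^{-r\omega}$ cancel. By uniform integrability of the negative part of $v$, this expectation is at most the right side of (8).

*Choosing one outcome.* The cubes $Q'$ have bounded overlap, so $\sum_Q(n_Q+|b_Q|)\le C$ for every outcome. Discard each $Q$ with $n_Q+|b_Q|>H^{r/2}$. The discarded cubes have total volume $O(H^{r/2})$. Discarding them cannot raise $\sum n_Q$, and it raises $\sum b_Q$ by at most $o(1)$.

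Both remaining sums have independent terms and variance $O(H^{r/2})$. By Chebyshev's inequality, some outcome meets both expectation bounds up to $o(1)$. It uses at most $(1-\eta)N$ patches for a fixed $\eta>0$, and it serves all but $o(1)$ of the data. Add a reserve, fill any unused cells arbitrarily, and apply Lemma 1. ∎

### B.5 The Mixture Identity

Optimality, (7) and (8) imply
$$
r\int\omega\,d\mu+\int(\beta e^{4\omega}-1)\,dE-\frac{d-r}2\log\beta\ge0
\quad\text{whenever}\quad\int_\chi e^{-r\omega}d\nu\le1. \tag{10}
$$
The case of equality in the constraint follows by adding a small constant to $\omega$.

Taking $\omega=0$ and varying $\beta$ gives $E(\chi)=(d-r)/2$. If $\nu(\chi)<1$, a small negative constant $\omega$ violates (10) at $\beta=1$. So $\nu(\chi)=1$.

For continuous $\psi$, take $\beta=1$ and $\omega=t\psi+\frac1r\log\int e^{-rt\psi}d\nu$. The left side of (10) is minimized at $t=0$. Differentiating there gives
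$$
r\mu+4E=(2d-r)\nu. \tag{11}
$$

It remains to express $E$ through $R$. Apply (8) with $\beta=1$ and constants $\omega\downarrow0$. With (6) and (7), this shows that $\ell-v-w\to0$ in $L^1(X_N,\mu)$. Inequality (6) can be rewritten as
$$
(\beta-1)\Big(\frac D{2\gamma}-w\Big)\ge\frac r2\log\beta-(\ell-v-w)-o(1).
$$
Let $N\to\infty$, and then let $\beta\to1$ from either side. This gives $D/(2\gamma)-w\to r/2$ in $L^1(X_N,\mu)$. Thus $\frac D{2\gamma}1_{X_N}\mu\to\frac r2\mu+E$.

This limit has mass $d/2=\lim\bar D/(2\gamma)$, so the complement of $X_N$ contributes nothing. Hence $d\cdot R=r\mu+2E$ and $e=2E/(d-r)$. Equation (11) is now (1).

### B.6 The Lower Bound on the Generated Density

Let $B$ be the image under $\Gamma$ of a small closed cube in $\Omega$. At most $N(\nu(B)+o(1))$ patches come within $h^{1.9}$ of $B$. Apply Lemma 2 with $C\tau^{r/2}\nu(B)=\mathrm{vol}(B)/2$. Asymptotically, at least half the volume of $B$ has $\delta\ge\tau h^2$. By (5) and (11),
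$$
\nu(B)\ge cE(B)\ge c\,(\min_Bp)\,\mathrm{vol}(B)\Big(\frac{\mathrm{vol}(B)}{\nu(B)}\Big)^{4/r}.
$$
So $\nu(B)/\mathrm{vol}(B)\ge c(\min_Bp)^{r/(r+4)}$. Differentiation of measures completes the proof. ∎

## Appendix C. Proof of Theorem 2

Parameterize $\chi$ by arc length, and keep the notation and subsequence of Appendix B. We may assume that $1/(1440\gamma N^4)\to b\in(0,\infty)$. Put $F_b(m)=-\log m+bk^2m^{-4}$. For a constant $C_d$,
$$
\min_{b>0}\Big\{\int F_b(m)\,d\mu+\frac{d-1}2\log\frac{2\pi}{1440\,b}\Big\}=J(m)+C_d. \tag{12}
$$

### C.1 Upper Bound

Fix a continuous positive probability density $m$ and $\eta>0$. Cut $\chi$ into $\lfloor(1-\eta)N\rfloor$ arcs of equal $m$-mass. Their local length is asymptotic to $l=1/((1-\eta)Nm)$. Displace each endpoint by $-\Gamma''l^2/12$, and join the displaced points to form a polygon.

At arc length $t$ from the middle of an arc, the distance to its segment is $\frac k2|t^2-l^2/12|+o(h^2)$. The mean square of this distance is $k^2l^4/720+o(h^4)$.

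The polygon serves all but $o(1)$ of the data, and a reserve serves the rest. A reserve of $\eta N/3$ segments can be appended continuously, by visiting them in order along connecting segments of length $O(h)$. Lemma 1 and (12), followed by $\eta\to0$, give
$$
\inf\mathcal L+2(d-1)\log N\le J(m)+C_d+o(1), \tag{13}
$$
even among continuous decoders.

### C.2 Lower Bound

Every set $A\subset\mathbb R$ of length $l$ and every monic quadratic $G$ satisfy $\int_AG^2\ge l^5/180$. To see this, center $G$ at zero. The best $A$ is a sublevel set of $|G|$, so it has the form $\{t_0\le|t|\le t_0+l/2\}$ with $t_0\ge0$. For $U$ uniform on $[0,l/2]$,
$$
\operatorname{Var}\big((t_0+U)^2\big)\ge\operatorname{Var}(U^2)=l^4/180,
$$
which proves the claim.

Let $A_P=\{x\in X_N:P(x)=P\}$ have length $l_P$, and define $m_N=1/(Nl_P)$ on $A_P$. Then $\int_{X_N}m_N\le1$. Since $P$ is not steep, $l_P\le(1+o(1))|P|$.

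Choose a unit normal to $P$ within $o(1)$ of the principal normal at $x_P$. The displacement from $P$ in this direction is a quadratic in arc length with leading coefficient $k/2+o(1)$, plus an error $o(h^2)$. Applying the claim on each $A_P$ gives
$$
\int_{X_N}(v+w)\,d\mu\ge\int_{X_N}F_b(m_N)\,d\mu-o(1).
$$

By monotonicity, there is a unique continuous positive probability density $m_b$ for which $p\,(m_b^{-1}+4bk^2m_b^{-5})$ is a constant $\lambda>0$. Strict convexity gives
$$
pF_b(m_N)=pF_b(m_b)-\lambda(m_N-m_b)+G_N,
$$
where $G_N\ge0$ is bounded away from zero wherever $|m_N-m_b|$ is. Integrating, and using (7) and (12), we obtain
$$
\mathcal L+2(d-1)\log N\ge J(m_b)+C_d+\int_{X_N}G_N-o(1).
$$
Comparison with (13) shows that $m_b$ minimizes $J$ and that $m_N\to m_b$ in measure. It also shows that continuous decoders attain the unrestricted infimum up to $o(1)$, so the argument applies to them as well.

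Each $A_P$ of positive length has $m_N$-mass $1/N$, which is the mass that $\nu_N$ puts on the nearby patch $P$. Fatou's lemma gives $\nu\ge m_b\,\mathrm{vol}$. Both sides are probability measures, so they are equal.

Finally, $J$ is strictly convex, because $m^{-4}$ is log-convex and integration preserves log-convexity. Its minimizer is therefore unique and is characterized by the Lagrange equation (2). Substituting $m=p$ in (2) gives the condition that $k^2p^{-4}$ be constant. ∎

## Appendix D. Proof of Theorem 3

Let $\epsilon_N=(C/N)^{2N}$ in case (a), and $\epsilon_N=(C/N)^N$ in case (b). We allow $C$ to grow from line to line.

### D.1 Constructing Accurate Decoders

In case (b), let $f$ be the Taylor polynomial of $\Gamma$ of degree $N$, and let $g(\Gamma(s))=s$.

In case (a), put $K=1/\sin(\pi/2N)\asymp N$ and
$$
B(t)=\prod_{\zeta^{2N}=-1,\ \operatorname{Im}\zeta>0}\Big(1-\frac t{K\zeta}\Big).
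$$
Then $|B(t)|^2=1+(t/K)^{2N}$ for real $t$. Also $\log B(t)=it+O(1/N)$, locally uniformly in $\mathbb C$. Define $f$ by substituting $B(z_j)$ for $e^{is_j}$ in $\Gamma$, and let $g$ invert the phase of $B$ in each coordinate.

In both cases Definition 2 holds for $L\ge L_0$ and large $N$. Moreover, $|x-f(g(x))|\le\epsilon_N$ and $\|f'(z)\|\le Ce^{C|z|}$. Taking $S=\epsilon_NI$ and $\gamma=\epsilon_N^2$ gives $\mathcal L\le(d-r)\log\epsilon_N+C$. By (4), asymptotically optimal models have $\bar D,\gamma\le\epsilon_N^2$.

### D.2 Accuracy Forces a Linear Phase

**Lemma 5.** *Let $P=P_N$ be complex polynomials of degree at most $N$ with $\big||P|^2-1\big|\le\epsilon_N$ on $[-1,1]$. In case (b), suppose also that $|P^2-Q|\le\epsilon_N$ there, for some polynomial $Q$ of degree at most $N$. Then $(\log P)''(0)\to0$.*

*Proof.* Let $P^*$ have the conjugate coefficients, and put $E_1=PP^*-1$ and $E_2=P^2-Q$. By Bernstein's inequality, a polynomial of degree at most $2N$ that is bounded by $\epsilon$ on $[-1,1]$ is bounded by $\epsilon(3\max(1,|t|))^{2N}$ on $\mathbb C$.

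At a zero $\zeta$ of $P$ we have $E_1=-1$. So $|\zeta|\ge cN$ in case (a), and $|\zeta|\ge c\sqrt N$ in case (b). Since
$$
(\log P)''(0)=-\sum_\zeta\zeta^{-2},
$$
case (a) follows.

In case (b), regard all polynomials as functions of $w=t/\sqrt N$. Let $\sigma_N$ put mass $1/N$ at each rescaled zero $\xi$ of $P$, so that $|\xi|\ge c$. We must show that $\int\xi^{-2}d\sigma_N\to0$, and we may pass to subsequences freely.

We use the following compactness theorem (Hörmander, 1983, Theorem 4.1.9). A sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function.

Bernstein's inequality gives $|E_i|\le(C|w|)^{2N}$ for $|w|\ge N^{-1/2}$. Any subharmonic limit of $\frac1N\log|E_i|-2\log|w|$ is thus bounded above on $\mathbb C\setminus\{0\}$, and hence constant. So we may assume
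$$
\tfrac1N\log|E_i|\to2\log(|w|/a_i),\qquad a_i\in(0,\infty]. \tag{14}
$$
If $a_1=\infty$, all the zeros escape to infinity and we are done.

Otherwise $\frac1N\log|1+E_1|\to2\log^+(|w|/a_1)$ locally in measure, and by compactness in $L^1_{\rm loc}$. Taking Laplacians, the normalized zero measure of $PP^*$ converges to twice the uniform probability on $|w|=a_1$. The zeros of $P^*$ are the conjugates of those of $P$. Hence, along a subsequence, $\sigma_N$ converges to a probability $\sigma$ on that circle. Since $|P(0)|\to1$,
$$
\tfrac1N\log|P|\to U(w)=\int\log|1-w/\xi|\,d\sigma(\xi)\quad\text{in }L^1_{\rm loc}.
$$
For $|w|>a_1$,
$$
U(w)=\log\frac{|w|}{a_1}-\operatorname{Re}\sum_{j\ge1}\frac{1}{jw^j}\int\xi^j\,d\sigma. \tag{15}
$$

On $|w|\le1$ we have $|Q|\le|P|^2+|E_2|\le C^N$. Since $\deg Q\le N$, it follows that $|Q|\le(C|w|)^N$ for $|w|\ge1$. For large $|w|$, the term $P^2$ therefore dominates $Q$, and $\frac1N\log|E_2|\to2U$ locally in measure there.

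By (14), $U$ is radial for large $|w|$. So every moment in (15) vanishes. As $\sigma$ lies on a circle, $\int\xi^{-2}d\sigma=a_1^{-4}\,\overline{\int\xi^2d\sigma}=0$. ∎

### D.3 Convergence of the Decoder

Work in the latent coordinates supplied by Definition 2. The prior is then some Gaussian $\pi_N$.

Normalized Hermite polynomials satisfy $|h_\alpha(0)|\le1$ and $|\nabla h_\alpha(0)|^2\le|\alpha|$. Expanding $y\mapsto x-f(g(x)+S(x)y)$ in this basis gives
$$
|x-f(g(x))|^2+\|f'(g(x))S(x)\|^2\le CN^{r+1}D(x). \tag{16}
$$
Thus $|x-f(g(x))|\le\epsilon_N$ on a set $G$ of mass at least $1/2$.

Choose a maximal $\epsilon_N$-separated subset of $g(G)$. Its image under $f$ is $(L+1)\epsilon_N$-dense in $G$, so it has at least $c\epsilon_N^{-r}$ points. The disjoint balls of radius $\epsilon_N/2$ around these points form a set $W\subset\{|z|\le2L\}$ of volume at least $c$. On $W$ we have $\operatorname{dist}(f,\chi)\le C\epsilon_N$.

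For a ball $B\supset W$ and a polynomial $F$, the Remez inequality of Brudnyi and Ganzburg (1973) gives
$$
\sup_B|F|\le(4r|B|/|W|)^{\deg F}\sup_W|F|.
$$
So any fixed polynomial that vanishes on $\chi$, composed with $f$, is bounded by $\epsilon_N$ on each fixed ball, with $C$ depending on the ball. By Markov's inequality, its first derivatives tend to zero there as well.

Let $\alpha_j$ be the affine function with $\alpha_j(\Gamma(s))=e^{is_j}$, and put $P_j=\alpha_j\circ f$. The polynomial $|\alpha_j|^2-1$ vanishes on $\chi$. In case (b), so does $\alpha_j^2$ minus an affine function. Lemma 5 therefore applies to $t\mapsto P_j(z_N+tn_N)$, for any bounded points $z_N$ and unit vectors $n_N$. Hence the Hessian of $\log P_j$ tends to zero locally uniformly on $\mathbb R^r$.

The gradient of $\log P_j$ at $0$ is bounded by the Lipschitz condition, and $|P_j|\to1$. Along a subsequence, then, $P_j\to\exp(i(Az+b)_j)$ in $C^1_{\rm loc}$, with $A$ and $b$ real. On $\chi$, every coordinate of $x$ equals a fixed polynomial in the $\alpha_j$ and $\bar\alpha_j$. Applying the Remez bound to these relations yields
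$$
f(z)\to\Gamma(Az+b)\quad\text{in }C^1_{\rm loc}(\mathbb R^r). \tag{17}
$$

The same argument shows that $\inf\mathcal L>-\infty$ for fixed $N$. Otherwise (4) would give models with $\bar D\to0$. Their limiting polynomials would satisfy $|P_j|\equiv1$ and so be constant, which is incompatible with reconstructing $\chi$.

### D.4 Identifying the Gaussian

By Arzelà–Ascoli we may assume that $g\circ\Gamma\to g_\infty$ uniformly. Equations (16) and (17) give $Ag_\infty(s)+b-s\in2\pi\mathbb Z^r$ on $\Omega$. By continuity this vector is constant, and we absorb it into $b$. Thus $A$ is invertible and $g_\infty(s)=A^{-1}(s-b)$.

The matrices $f'(g(x))$ converge uniformly to matrices of rank $r$, so (16) gives $\int\|S\|^2d\mu\to0$. The mean and covariance of the aggregated posterior therefore satisfy
$$
m_N\to A^{-1}(\bar s-b),\qquad C_N\to A^{-1}\Sigma A^{-\top}.
$$

Definition 2 is affine invariant. We may thus replace $\pi_N$ by any nondegenerate Gaussian while keeping $f,g,S,\gamma$ fixed in the present coordinates. Choosing $\mathcal N(m_N,C_N)$ lowers the cost by exactly $\mathbb{KL}[\mathcal N(m_N,C_N)\|\pi_N]$. By optimality this tends to zero.

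Hence the law of $Az+b$ under $\pi_N$ converges to $\mathcal N(\bar s,\Sigma)$, and (17) gives the asserted limit. Since the limit does not depend on the subsequence, the whole sequence converges. ∎

## Appendix E. Proof of Theorem 4

Let $\psi\ge0$ be continuous, compactly supported and positive on $\chi$. Localizing and projecting onto a tangent plane shows that, as $\gamma\to0$,
$$
\int_\chi\psi(x)(2\pi\gamma)^{-r/2}e^{-|x-y|^2/2\gamma}\,d\mathrm{vol}(x)\le\psi(y)+o(1)
$$
uniformly in $y$. Since $\ell\ge-\log\rho$, Jensen's inequality gives
$$
\int(\ell+\log p)\,d\mu\ge\int\log\psi\,d\mu-\log\Big(\int\psi\,d\nu_N+o(1)\Big).
$$
Pass to a vague limit and take the supremum over $\psi$. By the Donsker–Varadhan formula, the right side becomes $\mathbb{KL}[\mu\|\nu]$. It is therefore enough to construct models with $\limsup\int(\ell+\log p)\,d\mu\le\eta$.

**Grid VAEs.** Fix a small $\eta'>0$, and divide $\Omega$ into cubes of side $h^{3/4}$. Tile the tangent projection of each corresponding piece of $\chi$ by cubes of volume $(1+2\eta')/(Np)$, with $p$ evaluated on that piece. Move each cube, by a rigid motion close to the identity, to the tangent plane at the point of $\chi$ above its center.

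This uses at most $(1-\eta')N$ patches. They serve all but $o(1)$ of the data at price at most $-\log p+2\eta'+C/t+o(1)$. Add a reserve and apply Lemma 1. Taking $\eta'$ small and $t$ large gives the bound.

**Polynomial VAEs.** Choose a smooth positive probability density on a slightly larger closed box, whose image under $\Gamma$ has a density $\tilde p$ with $\int\log(p/\tilde p)\,d\mu\le\eta$. The Knothe–Rosenblatt map $T$ from $\mathcal N(0,I)$ to this density is a smooth Lipschitz diffeomorphism onto the interior of the box.

Put $g\circ\Gamma=T^{-1}$. Take $L$ larger than $\sup|g|$ and the Lipschitz constants of $g\circ\Gamma$ and $\Gamma\circ T$. By smoothness, some polynomial $f$ of degree $N$ is within $o(1/N)$ of $\Gamma\circ T$ in $C^1$ on $|z|\le2L$.

Use the encoder covariance $\gamma(F^\top F)^{-1}$, where $F=(\Gamma\circ T)'(g(x))$ and $\gamma=N^{-2}$. Outside the ball, Bernstein's inequality gives $|f(z)|\le C(C|z|)^N$. The Gaussian tails therefore contribute $O(e^{-cN^2})$ to $D$, and $D=(r+o(1))\gamma$. The KL computation in Lemma 1 now gives $\ell=-\log\tilde p+o(1)$ uniformly on $\chi$. ∎

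## References

- Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija* 7, 1973.
- S. Butterworth. On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer* 7, 1930.
- M. Chae, D. Kim, Y. Kim and L. Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR* 24, 2023.
- B. Dai and D. Wipf. Diagnosing and enhancing VAE models. arXiv:1903.05789, 2019.
- C. de Boor. Good approximation by splines with variable knots. In *Spline Functions and Approximation Theory*, 1973.
- O. Guédon. Kahane–Khinchine type inequalities for negative exponent. *Mathematika* 46, 1999.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- D. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
- F. Koehler, V. Mehta, C. Zhou and A. Risteski. Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias. *ICLR*, 2022.
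- G. Loaiza-Ganem, B. Ross, J. Cresswell and A. Caterini. Diagnosing and fixing manifold overfitting in deep generative models. *TMLR*, 2022.
- T. Lyche and K. Mørken. A metric for parametric approximation. In *Curves and Surfaces in Geometric Design*, 1994.
- J. Nash. The imbedding problem for Riemannian manifolds. *Annals of Mathematics* 63, 1956.
- D. Rezende, S. Mohamed and D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.
- P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory* 28, 1982.
- Y. Zheng, T. He, Y. Qiu and D. Wipf. Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*, 2022.
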